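# Sharp Statistical Guarantees for Influence Functions under Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately does the empirical influence function of an M-estimator recover the population one? For pseudo self-concordant losses, Fisher et al. (2023) bound the squared error by order $\rho^2p_\star^2/n$ once $n\gtrsim\rho^2p_\star$, where $p_\star$ is the effective dimension and $\rho$ is the normalized self-concordance parameter. In the same setting, we improve these two terms to $\rho^2p_\star q_\star/n$ and, up to a logarithm, $\rho^2\sqrt{p_\star q_\star}$. Here $q_\star\le p_\star$ is an effective rank of the Hessian of one observation, and it equals $1$ in well-specified generalized linear models. The new error bound does not involve the ambient dimension. We show that its rate is minimax optimal at every Hessian rank, and that the sample size is nearly necessary for estimating the influence of a fixed point.

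## 1 INTRODUCTION

Influence functions describe how a fitted model reacts to a single observation (Hampel, 1974; Cook and Weisberg, 1982). They are now a common way to audit machine learning models (Koh and Liang, 2017). Because they are computed from a sample, they carry statistical error, and one would like to know how much data makes them reliable.

Fisher et al. (2023, Theorem 1) gave a finite-sample answer for pseudo self-concordant losses. To our knowledge, it is still the best bound in that setting. Their proof lets the Hessian of each observation vary with the full parameter error. In a generalized linear model, however, that Hessian depends on one linear form of the parameter. We show that pseudo self-concordance alone forces such a structure: a Hessian of rank $k$ depends on only $k$ linear forms. This yields the gains in Table 1.

| | Squared error: Fisher et al. | Squared error: Theorem 1 | Sample size: Fisher et al. | Sample size: Theorem 1 |
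|---|---|---|---|---|
| General loss | $\rho^2p_\star^2/n$ | $\rho^2p_\star q_\star/n$ | $\rho^2p_\star$ | $\rho^2\sqrt{p_\star q_\star}$ |
| Logistic, bounded design | $\rho^2p^2/n$ | $\rho^2p/n$ | $\rho^2p$ | $\rho^2\sqrt p$ |
| Logistic, hypercube design | $p^3/n$ | $p^2/n$ | $p^2$ | $p^{3/2}$ |

*Table 1: Bounds at fixed confidence, omitting logarithms and the sub-Gaussian constant. The first row takes $K_2+\sigma_H^2\lesssim\rho^2q_\star$, in the notation of Section 3. This holds automatically in the other two rows, which are well-specified.*

**Outline.** Section 2 fixes the setting. Section 3 states the upper bounds. Section 4 gives lower bounds and discusses earlier work. Complete proofs are in the appendix.

## 2 INFLUENCE FUNCTIONS

Let $\ell:\mathcal Z\times\mathbb R^p\to\mathbb R$ be convex and $C^3$ in its second argument, and let $Z,Z_1,\dots,Z_n$ be i.i.d. with law $P$. Write $\theta_\star$ for the minimizer of $\mathbb E\ell(Z,\cdot)$ and $\theta_n$ for the minimizer of $F_n=\frac1n\sum_i\ell(Z_i,\cdot)$. Set
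$$H_n=\nabla^2F_n,\qquad H_\star=\mathbb E\nabla^2\ell(Z,\theta_\star),\qquad G_\star=\operatorname{Cov}\big(\nabla\ell(Z,\theta_\star)\big),$$
and suppose that $\mu_\star=\lambda_{\min}(H_\star)>0$.

**Error Criterion.** The empirical and population influence of a point $z$ are
$$I_n(z)=-H_n(\theta_n)^{-1}\nabla\ell(z,\theta_n),\qquad I(z)=-H_\star^{-1}\nabla\ell(z,\theta_\star).$$
We measure their difference in $\|\cdot\|_{H_\star}$, where $\|u\|_A^2=u^\top Au$. Unmarked norms are Euclidean or operator norms, and $\mathbf I$ is the identity. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 ERROR ANALYSIS AT A GIVEN HESSIAN RANK

### 3.1 Statistical Error Bound

Let $\lambda_\star=\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $H_\star^{-1/2}G_\star H_\star^{-1/2}$. The **Hessian rank**, **effective dimension** and **effective rank** are
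$$k=\max_z\operatorname{rank}\nabla^2\ell(z,\theta_\star),\qquad p_\star=\sum_{j\le p}\lambda_j,\qquad q_\star=\sum_{j\le k}\lambda_j .$$
We place no restriction on $k$. A generalized linear model has $k=1$, and multiclass logistic regression with $K$ classes has $k\le K-1$. In a well-specified likelihood model, $p_\star=p$ and $q_\star=k$.

**Assumptions.** We use the three conditions of Fisher et al. (2023).

(a) There is $R>0$ such that $|D^3_\theta\ell(z,\theta)[u,u,v]|\le R\|u\|^2_{\nabla^2\ell(z,\theta)}\|v\|$ for all $z,\theta,u,v$. We put $\rho=R/\sqrt{\mu_\star}$.

(b) There is $K_1\ge1$ such that $\mathbb E\exp\langle u,\nabla\ell(Z,\theta_\star)\rangle\le\exp(K_1^2\|u\|_{G_\star}^2/2)$ for all $u$.

(c) The matrix $W=H_\star^{-1/2}\nabla^2\ell(Z,\theta_\star)H_\star^{-1/2}-\mathbf I$ has $\sigma_H^2=\|\mathbb EW^2\|<\infty$. There is $K_2\ge1$ such that $\mathbb EW^j\preceq\frac12j!K_2^{j-2}\mathbb EW^2$ for all $j\ge3$.

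**Remark.** Fisher et al. state (b) with the gradient normalized by $H_\star$. Their proof, following Ostrovskii and Bach (2021), uses the normalization by $G_\star$ given here. The two coincide in well-specified models. Our upper bounds use $G_\star$ only through (b), so they also hold under the $H_\star$ normalization, with $(p_\star,q_\star,\lambda_\star)$ replaced by $(p,k,1)$.

The $H_\star$ normalization cannot by itself give their bound in terms of $p_\star$. To see this, take $\ell(z,\theta)=\frac12\|\theta-z\|^2$. Let $Z$ be uniform on $\{\pm1\}^p$ with probability $1/p$ and zero otherwise. Then $p_\star=1$, yet for $n=\sqrt p$ the error equals $1$ with probability about $p^{-1/2}$.

**Main Bound.** For $\delta\in(0,1)$, define
$$p_\delta=K_1^2\Big(p_\star+\lambda_\star\log\frac e\delta\Big),\qquad q_\delta=K_1^2\Big(q_\star+\lambda_\star\log\frac e\delta\Big),$$
$$S_\delta=1+\min\Big\{\frac{\sigma_H^2}\delta,\;K_2^2\log^2\frac e\delta\Big\},\qquad V_\delta=(K_2+\sigma_H^2)\log\frac{ep}\delta+\rho^2\min\{p_\delta,q_{\delta/p}\}.$$

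**Theorem 1.** *Assume (a)–(c), and let $z\sim P$ be independent of the sample. There are absolute constants $C_0,C$ such that, if*
$$n\ge C_0\Big(V_\delta+\rho\sqrt{p_\delta V_\delta}\Big),\tag{1}$$
*then with probability at least $1-\delta$ the minimizer $\theta_n$ exists and is unique, $\frac12H_\star\preceq H_n(\theta_n)\preceq\frac32H_\star$, and*
$$\|I_n(z)-I(z)\|_{H_\star}^2\le C\,\frac{p_\delta}n\big(S_\delta+\rho^2q_\delta\big).\tag{2}$$

For comparison, the full form of the earlier theorem (Fisher et al., 2023, Appendix D of the arXiv version) bounds the same error by
$$C_{K_1,K_2,\sigma_H}\frac{p_\star}n(1+\rho^2p_\star)\log^2\frac{2p}\delta\log\frac e\delta\quad\text{when}\quad n\ge C_{K_1,K_2,\sigma_H}\Big(\rho^2p_\star\log\frac e\delta+\log\frac{2p}\delta\Big).$$
Theorem 1 implies this result in every regime. Indeed, $2\rho\sqrt{p_\delta V_\delta}\le\rho^2p_\delta+V_\delta$ and $p_\delta\le2K_1^2p_\star\log(e/\delta)$, so a condition of the earlier form implies (1). Likewise $q_\delta\le2K_1^2q_\star\log(e/\delta)$, so the right side of (2) is at most
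$$C_{K_1,K_2}\,\frac{p_\star}n\Big(\log\frac e\delta+\rho^2q_\star\Big)\log^2\frac e\delta .$$
At full rank, this removes the dependence on $p$. At low rank, it also divides the curvature term by $p_\star/q_\star$.

**Example.** In logistic regression with $\|X\|\le R$, assumption (a) holds and $k=1$. The normalized Hessian has norm at most $\rho^2/4$, so we may take $K_2,\sigma_H^2\le\rho^2$. This gives the second row of Table 1.

For the third row, let $X$ be uniform on $\{\pm1\}^p$. Let $Y\in\{0,1\}$ have conditional mean $\sigma(\langle X,\theta_\star\rangle)$, where $\sigma(t)=1/(1+e^{-t})$ and $\|\theta_\star\|\le1$. From $0\le\frac14-\sigma'(t)\le t^2/16$ and $\mathbb E\langle X,u\rangle^4\le3\|u\|^4$ we get
$$\|H_\star-\tfrac14\mathbf I\|\le\tfrac3{16}\|\theta_\star\|^2.\tag{3}$$
Hence $\mu_\star\ge1/16$ and $\rho^2\asymp p$. Also $K_1\le C$, because $|\langle u,\nabla\ell\rangle|\le|\langle u,X\rangle|$. At fixed confidence, Theorem 1 gives squared error $O(p^2/n)$, with no logarithm, once $n\gtrsim p^{3/2}\sqrt{\log(ep)}$.

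**Ridge Penalties.** Suppose $\ell=\ell_0+\frac12\theta^\top\Lambda\theta$, where $\Lambda\succeq0$ is fixed and $\ell_0$ is convex and satisfies (a). Then Theorem 1 holds with $k$ equal to the Hessian rank of $\ell_0$, provided also that $n\ge p_\star/q_\star$. See Appendix B.1.

*Proof Sketch of Theorem 1.* The costly term in the error is $(H_n(\theta_n)-H_n(\theta_\star))\nabla\ell(z,\theta_\star)$. It is an average of third derivatives evaluated at the parameter error and at the test gradient. By symmetry, we may place the test gradient in the argument that (a) measures in Euclidean norm. Each observation sees only a $k$-dimensional projection of this independent vector, which costs $q_\star$ in place of $p_\star$.

To reduce the sample size, we localize $\theta_n$ around its first-order approximation instead of around $\theta_\star$. The approximation is a sum of independent vectors. Its projection on the subspace seen by one observation is therefore small, even when its norm exceeds $1/\rho$. ∎

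### 3.2 Fixed Points and Total Error

The same argument controls the Hessian and the influence of a prescribed point, such as a suspected outlier. Let
$$\varepsilon_n=\sqrt{\frac{V_\delta}n}+\frac{\rho\sqrt{p_\delta V_\delta}}n .$$

**Theorem 2.** *Assume (a)–(c) and (1), and fix $z\in\mathcal Z$. With probability at least $1-\delta$, we have $\|H_\star^{-1/2}H_n(\theta_n)H_\star^{-1/2}-\mathbf I\|\le C\varepsilon_n$ and*
$$\|I_n(z)-I(z)\|_{H_\star}\le C\varepsilon_n\Big(\|I(z)\|_{H_\star}+\rho^{-1}\big\|H_\star^{-1/2}\nabla^2\ell(z,\theta_\star)H_\star^{-1/2}\big\|\Big).$$

In practice, an iterative solver returns $\hat I_n(z)$ with $\|\hat I_n(z)-I_n(z)\|^2_{H_n(\theta_n)}\le\epsilon$. On the event of Theorem 1, the total squared error is then at most $4\epsilon$ plus twice the right side of (2).

## 4 MINIMAX LOWER BOUNDS

A *model* is a known loss together with a family of distributions. We call it *$(p,k,R)$-regular* if its Hessian rank is at most $k$ and each of its distributions satisfies (a)–(c), with the given $R$ and
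$$K_1\le C,\qquad K_2,\sigma_H^2\le3p/k,\qquad c\mathbf I\preceq H_\star,G_\star\preceq C\mathbf I .$$
The order $p/k$ is the smallest possible for $1+\sigma_H^2$; see (4) below. An *estimator* is any measurable function $\hat I$ of the sample and the test point.

**Optimality of the Rate.** On regular models and at fixed confidence, (2) is of order $(p/n)(p/k+R^2k)$. Neither term can be improved.

**Theorem 3.** *Let $k,m\ge1$, $p=mk$ and $R>0$. There is a $(p,k,R)$-regular model with the following property. For every $n\ge C(R^2+m^2)(k+\log m)$ and every estimator, some distribution $P$ of the model satisfies, with $z\sim P$,*
$$\mathbb P\Big(\|\hat I-I(z)\|^2_{H_\star}\ge c\,\frac pn\Big(\frac pk+R^2k\Big)\Big)\ge\frac13 .$$

Thus quadratic dependence on the dimension is correct at full rank, and (2) describes how it decreases with the rank. The rate is also optimal within ordinary logistic regression.

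**Proposition 4.** *In the hypercube logistic model, let $n\ge Cp$. For every estimator there is $\theta_\star$ with $\|\theta_\star\|\le1$ such that, with $z\sim P$, we have $\mathbb P(\|\hat I-I(z)\|_{H_\star}^2\ge cp^2/n)\ge1/3$.*

**Optimality of the Sample Size.** The second term of $\varepsilon_n$ is also unavoidable. Put $\kappa=1+(\log m)/k$.

**Theorem 5.** *Let $k,m\ge1$, $p=mk+1$, $R\ge m$ and $n\ge CR^2k\kappa$. There are a $(p,k,R)$-regular model and a point $z_0$, with $\|I(z_0)\|_{H_\star}\asymp1$ and $\|\nabla^2\ell(z_0,\theta_\star)\|\le CR$ throughout the model, such that every estimator satisfies*
$$\mathbb P\Big(\|\hat I-I(z_0)\|_{H_\star}\ge c\min\Big\{1,\frac{R^2\sqrt{pk}}{\kappa n}\Big\}\Big)\ge\frac13$$
*for some distribution of the model.*

For these parameters and fixed $\delta$, we have $V_\delta\lesssim R^2k\kappa$. Theorem 2 therefore gives small constant relative error at $z_0$ from $O(R^2\sqrt{pk\kappa})$ observations. Conversely, $k\kappa^2\lesssim\sqrt{pk}$, so Theorem 5 applies at some $n\asymp R^2\sqrt{pk}/\kappa$. At that sample size, and hence at all smaller ones, no estimator has small constant relative error. The two thresholds agree up to constants when $k\ge\log p$, and up to a factor $\log^{3/2}p$ in general.

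**Related Work.** The closest result is that of Fisher et al. (2023), from whom we take the problem, the assumptions and the separation of Hessian and gradient errors. Their analysis builds on Bach (2010) and Ostrovskii and Bach (2021). Under additional design assumptions, the latter paper and Chardon et al. (2024) bound the excess risk from a nearly linear number of observations. Those results do not give rates for influence estimation.

Controlling the Hessian through the individual linear predictors is an idea used by Jun et al. (2021) for fixed-design logistic regression. Their leverage condition is the analogue of $n\gtrsim\rho^2p$. Lin et al. (2024) expand scalar functionals of Z-estimators for $n\gtrsim p^{3/2}$, up to logarithms, using one more derivative and tail conditions on the higher derivatives. Our localization is of Newton–Kantorovich type, as in Kuchibhotla (2018), combined with a standard leave-one-out step.

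Giordano et al. (2019) and Rubinstein and Hopkins (2026) study a different error, namely that between influence approximations and retraining. Cui (2026) finds the limiting distribution of leave-one-out influences for Gaussian designs with $n\asymp p$.

The proof of Theorem 5 borrows two devices from functional estimation: bump functions on a separated set (Nemirovski, 2000; Koltchinskii and Zhilova, 2021) and priors with matching moments (Lepski et al., 1999; Cai and Low, 2011).

## 5 CONCLUSION

Under pseudo self-concordance, the curvature cost of estimating influence is the product of the effective dimension and the effective rank of one observation's Hessian. The usual plug-in estimator attains the minimax rate.

The optimality statements have some limits. They concern fixed confidence levels. The losses in Theorems 3 and 5 contain a linear term and need not be nonnegative, whereas Proposition 4 uses the logistic loss itself. Finally, Theorem 5 concerns a fixed test point and a worst-case loss. We leave open whether (1) can be weakened for a random test point.

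# Appendix

## A Notation and Normalization

In Appendices A and B we use the coordinates $H_\star^{1/2}(\theta-\theta_\star)$. The error criterion is unchanged. We now have $\theta_\star=0$ and $H_\star=\mathbf I$, and (a) holds with $\rho$ in place of $R$. Write
$$g(z)=\nabla\ell(z,0),\qquad H(z,\theta)=\nabla^2\ell(z,\theta),\qquad H(z)=H(z,0),\qquad G=\operatorname{Cov}(g(Z)).$$
Let $\Pi_z$ be the orthogonal projector onto the range of $H(z)$. We abbreviate $g_i=g(Z_i)$, $\Pi_i=\Pi_{Z_i}$, $\bar g=\frac1n\sum_ig_i$ and $\bar H=H_n(0)$.

A random vector $\xi$ has *proxy* $\Sigma$ if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$. Thus $g(Z)$ has proxy $K_1^2G$, and $\bar g$ has proxy $K_1^2G/n$. Ky Fan's maximum principle gives $\operatorname{Tr}(\Pi_zG)\le q_\star$ for every $z$.

Since $H(Z)$ has rank at most $k$ and mean $\mathbf I$,
$$p(1+\sigma_H^2)\ge\mathbb E\operatorname{Tr}\big(H(Z)^2\big)\ge\mathbb E\big(\operatorname{Tr}H(Z)\big)^2/k\ge p^2/k .$$
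As $q_\star$ is the sum of the $k$ largest eigenvalues of $G$, it follows that
$$p_\star/q_\star\le p/k\le1+\sigma_H^2.\tag{4}$$

Set $r=\sqrt{p_\delta/n}$ and $\eta=\sqrt{V_\delta/n}$, so that $\varepsilon_n=\eta+\rho\eta r$. Taking $C_0$ large in (1) makes $\varepsilon_n$ smaller than any prescribed absolute constant. It suffices to prove the bounds with failure probability $C\delta$, because replacing $\delta$ by $\delta/C$ changes $p_\delta,q_\delta,S_\delta,V_\delta$ by constant factors only. The cited inequalities (T1)–(T4) are stated in Appendix D.

## B Upper Bounds for Influence Estimation

### B.1 Proof of Theorems 1 and 2

By Proposition 9 below, with probability at least $1-C\delta$ the minimizer exists, is unique, and satisfies
$$\|\theta_n\|\le Cr,\qquad\|\theta_n+\bar g\|\le C\eta r,\qquad\sup_{t\in[0,1]}\|H_n(t\theta_n)-\mathbf I\|\le C\varepsilon_n\le\tfrac12.\tag{5}$$
This event depends only on the sample. It gives the Hessian claims of both theorems.

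**Step 1. Decompose the error.** Given $z$, the vector $\Pi_z\bar g$ has proxy $K_1^2\Pi_zG\Pi_z/n$. By (T1), $\|\Pi_z\bar g\|\le2\sqrt{q_\delta/n}$ with probability at least $1-\delta$. Since $\rho^2q_\delta\le V_\delta$, (5) gives
$$\rho\|\Pi_z\theta_n\|\le2\eta+C\rho\eta r\le C\varepsilon_n\le1.\tag{6}$$
We have the identity
$$I_n(z)-I(z)=H_n(\theta_n)^{-1}\Big[\big(H_n(\theta_n)-\mathbf I\big)g(z)-\big(\nabla\ell(z,\theta_n)-g(z)\big)\Big].$$
By (5), (6) and Lemma 6(iii),
$$\|I_n(z)-I(z)\|\le2\big\|(H_n(\theta_n)-\mathbf I)g(z)\big\|+6\|H(z)\theta_n\|.\tag{7}$$
Theorem 2 follows from (5)–(7), because $\|g(z)\|=\|I(z)\|$ and $\|H(z)\theta_n\|\le\|H(z)\|\,\|\Pi_z\theta_n\|$.

Now let $z\sim P$. Put $M=H_n(\theta_n)-\bar H$, so that $H_n(\theta_n)-\mathbf I=(\bar H-\mathbf I)+M$.

**Step 2. Control the terms evaluated at $\theta_\star$.** By (T1), $\|g(z)\|\le2\sqrt{p_\delta}$ with probability at least $1-\delta$. Apply Lemma 7 twice: to the sample, conditionally on $z$, and to the single observation $z$, conditionally on the sample. Outside a further event of probability $2\delta$,
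$$\|(\bar H-\mathbf I)g(z)\|\le C\sqrt{S_\delta/n}\,\|g(z)\|\le C\sqrt{S_\delta}\,r,\qquad\|H(z)\theta_n\|\le C\sqrt{S_\delta}\,\|\theta_n\|\le C\sqrt{S_\delta}\,r .$$

**Step 3. Control the change of curvature.** Define
$$w_i=\frac1n\int_0^1\|\theta_n\|^2_{H(Z_i,t\theta_n)}\,dt .$$
By (5), $\sum_iw_i\le\frac32\|\theta_n\|^2$. For any $u,v$, the symmetry of the third derivative, Lemma 6(i), Cauchy–Schwarz and (5) give
$$\begin{aligned}u^\top Mv&=\int_0^1\frac1n\sum_iD^3\ell(Z_i,t\theta_n)[u,\theta_n,v]\,dt\\&\le\rho\int_0^1\frac1n\sum_i\|u\|_{H(Z_i,t\theta_n)}\|\theta_n\|_{H(Z_i,t\theta_n)}\|\Pi_iv\|\,dt\\&\le\rho\sqrt{3/2}\,\|u\|\Big(\sum_iw_i\|\Pi_iv\|^2\Big)^{1/2}.\end{aligned}$$
Maximizing over unit vectors $u$ yields $M^2\preceq\frac32\rho^2\sum_iw_i\Pi_i$. Consequently,
$$\operatorname{Tr}(MGM)\le\tfrac94\rho^2\|\theta_n\|^2q_\star,\qquad\|MGM\|\le\tfrac94\rho^2\|\theta_n\|^2\lambda_\star .$$
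Given the sample, $Mg(z)$ has proxy $K_1^2MGM$. By (T1), $\|Mg(z)\|\le C\rho r\sqrt{q_\delta}$ outside a further event of probability $\delta$.

**Step 4. Conclude.** Inserting Steps 2 and 3 into (7) gives $\|I_n(z)-I(z)\|\le Cr(\sqrt{S_\delta}+\rho\sqrt{q_\delta})$ with probability at least $1-C\delta$. This is (2). ∎

**The ridge case.** Define $\Pi_z$ from $\ell_0$. In normalized coordinates, the Hessian $\Lambda$ of the penalty satisfies $0\preceq\Lambda\preceq\mathbf I$. Parts (i) and (ii) of Lemma 6 for $\ell_0$ imply the same statements for $\ell$. Part (iii) for $\ell_0$ gives
$$\|\nabla\ell(z,\theta)-g(z)\|\le3\|(H(z)-\Lambda)\theta\|+\|\theta\|\le3\|H(z)\theta\|+4\|\theta\|.$$
The extra term is absorbed in Step 4 because $S_\delta\ge1$. Inequality (4) is used only in Lemma 8, to obtain $n\ge p_\star/q_\star$, which is now assumed. The rest of the proof of Theorem 1 is unchanged.

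### B.2 Intermediate Results

The first lemma shows that the Hessian of an observation varies only along its own range.

**Lemma 6.** *For all $z,\theta,\theta',u,v,w$, the following hold.*

*(i) $|D^3\ell(z,\theta)[u,v,w]|\le\rho\|u\|_{H(z,\theta)}\|v\|_{H(z,\theta)}\|\Pi_zw\|$.*

*(ii) $e^{-a}H(z,\theta')\preceq H(z,\theta)\preceq e^aH(z,\theta')$, where $a=\rho\|\Pi_z(\theta-\theta')\|$.*

*(iii) If $\rho\|\Pi_z\theta\|\le1$, then $\|\nabla\ell(z,\theta)-g(z)\|\le3\|H(z)\theta\|$.*

*Proof.* Apply (a) and Grönwall's inequality to $t\mapsto u^\top H(z,\theta'+t(\theta-\theta'))u$. As in Bach (2010), this gives (ii) with $\rho\|\theta-\theta'\|$ in place of $a$. In particular, the kernel of $H(z,\theta)$ does not depend on $\theta$.

If $w_0$ lies in this kernel, then $u^\top H(z,\theta)w_0=0$ for all $\theta$. Differentiating in the direction $v$ and using symmetry gives $D^3\ell(z,\theta)[u,v,w_0]=0$. Hence the symmetric matrix $A=D^3\ell(z,\theta)[\cdot,\cdot,w]$ is unchanged when $w$ is replaced by $\Pi_zw$. Assumption (a) then gives
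$$\pm A\preceq\rho\|\Pi_zw\|\,H(z,\theta).$$
This implies (i) by polarization. Repeating the Grönwall argument with (i) gives (ii).

For (iii), let $\|w\|=1$. Taylor's formula, (i) and (ii) give
$$\langle w,\nabla\ell(z,\theta)-g(z)-H(z)\theta\rangle=\int_0^1(1-t)D^3\ell(z,t\theta)[\theta,\theta,w]\,dt\le\frac e2\,\rho\,\theta^\top H(z)\theta .$$
Finally, $\rho\,\theta^\top H(z)\theta\le\rho\|\Pi_z\theta\|\,\|H(z)\theta\|\le\|H(z)\theta\|$, and $1+e/2\le3$. ∎

**Lemma 7.** *Let $W_1,\dots,W_m$ be independent copies of $W$, where $m\ge1$, and fix $v$. With probability at least $1-\delta$, $\|\frac1m\sum_iW_iv\|\le C\sqrt{S_\delta/m}\,\|v\|$.*

*Proof.* Let $\|v\|=1$. The second moment of the left side is at most $\sigma_H^2/m$, so Markov's inequality gives the bound $\sigma_H/\sqrt{m\delta}$.

For the other branch of $S_\delta$, let $u$ be a top unit eigenvector of $\mathbb EW^2$. Then $\sigma_H^4\le\mathbb E\,u^\top W^4u\le12K_2^2\sigma_H^2$, so $\sigma_H^2\le12K_2^2$. For $j\ge2$, Jensen's inequality and (c) give
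$$\big(\mathbb E\|Wv\|^j\big)^2\le\mathbb E\,v^\top W^{2j}v\le6\,(2j)!\,K_2^{2j}\le6\,(j!)^2(2K_2)^{2j}.$$
Thus (T3) applies with $s=5K_2$ and $b=2K_2$, and gives the bound $CK_2\log(e/\delta)/\sqrt m$. Use whichever bound is smaller. ∎

Next we control the Hessian on the segment from $0$ to $-\bar g$, the first-order approximation of $\theta_n$.

**Lemma 8.** *Under (1), with probability at least $1-4\delta$, we have $\|\bar g\|\le2r$ and $\sup_{t\in[0,1]}\|H_n(-t\bar g)-\mathbf I\|\le C\eta$.*

*Proof.* We may assume $\eta\le1/2$. By (T1) and (T2), with probability at least $1-2\delta$ we have $\|\bar g\|\le2r$ and $\|\bar H-\mathbf I\|\le C\eta$. Put $a_i=\rho\|\Pi_i\bar g\|$. By Lemma 6(ii), for all $t\in[0,1]$,
$$\pm\big(H_n(-t\bar g)-\bar H\big)\preceq B:=\frac1n\sum_i(e^{a_i}-1)H(Z_i).$$
It remains to show that $\|B\|\le C\eta$.

If $p_\delta\le q_{\delta/p}$, then $a_i\le2\rho r\le2\eta$ for every $i$, and we are done. Otherwise $\rho^2q_{\delta/p}/n\le\eta^2$. In that case we split
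$$a_i\le\frac\rho n\|g_i\|+b_i,\qquad b_i=\frac\rho n\Big\|\Pi_i\sum_{j\ne i}g_j\Big\| .$$

**Step 1. The contribution of $Z_i$ itself.** By (T1) and a union bound, with probability at least $1-\delta$,
$$\max_i\|g_i\|^2\le3K_1^2\big(p_\star+\lambda_\star\log(n/\delta)\big)\le3nq_\delta .$$
The last inequality uses $\log(n/\delta)\le n\log(e/\delta)$ and $p_\star/q_\star\le1+\sigma_H^2\le n$, which follows from (4) and (1). Therefore $\rho\|g_i\|/n\le2\eta$ for all $i$.

**Step 2. The contribution of the other observations.** Given $Z_i$, the vector $\frac\rho n\Pi_i\sum_{j\ne i}g_j$ has proxy $\rho^2K_1^2\Pi_iG\Pi_i/n$. For $x\ge1$, (T1) with $t=\log(p/\delta)+x^2$ gives
$$\mathbb P(b_i>2\eta x\mid Z_i)\le(\delta/p)\,e^{-x^2}.$$
Integrating this tail bound,
$$\mathbb E\big[(e^{b_i}-e^{2\eta})_+\mid Z_i\big]\le\frac{2\eta\delta}p\int_1^\infty e^{2\eta x-x^2}\,dx\le\frac{2\eta\delta}p .$$
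Since $\mathbb E\operatorname{Tr}H(Z_i)=p$, Markov's inequality shows that, with probability at least $1-\delta$,
$$\frac1n\sum_i(e^{b_i}-e^{2\eta})_+\operatorname{Tr}H(Z_i)\le2\eta .$$

**Step 3. Combine.** By Step 1, $e^{a_i}-1\le(e^{4\eta}-1)+e^{2\eta}(e^{b_i}-e^{2\eta})_+$. The norm of a positive semidefinite matrix is at most its trace, so
$$\|B\|\le(e^{4\eta}-1)\|\bar H\|+2\eta e^{2\eta}\le C\eta .\qquad∎$$

**Proposition 9.** *On the event of Lemma 8, $F_n$ has a unique minimizer and (5) holds.*

*Proof.* We have
$$\nabla F_n(-\bar g)=\int_0^1\big(\mathbf I-H_n(-t\bar g)\big)\bar g\,dt,$$
so $\beta:=\|\nabla F_n(-\bar g)\|\le C\eta r$. For $C_0$ large, $12\beta<1/\rho$ and $H_n(-\bar g)\succeq\frac12\mathbf I$.

By Lemma 6(ii), $H_n$ is positive definite everywhere, and $H_n(-\bar g+v)\succeq\frac16\mathbf I$ for $\|v\|\le1/\rho$. For such $v$,
$$F_n(-\bar g+v)-F_n(-\bar g)\ge-\beta\|v\|+\|v\|^2/12 .$$
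The left side is thus positive for $12\beta<\|v\|\le1/\rho$. By convexity, it is positive for all $\|v\|>12\beta$. Hence a unique minimizer exists and $\|\theta_n+\bar g\|\le12\beta$. This proves the first two bounds in (5).

The third bound follows from Lemma 8 and from Lemma 6(ii) applied to $t\theta_n$ and $-t\bar g$, since $\rho\|\theta_n+\bar g\|\le C\rho\eta r$. ∎

## C Lower Bounds for Influence Estimation

### C.1 Setup

Theorems 3 and 5 share a template. Let $\psi_j$, indexed by a set of size $N$, be smooth convex functions on $\mathbb R^p$. Suppose each satisfies (a) with constant $R$ and has Hessian rank at most $k$. Under $P_\nu$, an observation is $Z=(J,Y)$, where $J$ is a uniform index and $Y\sim\mathcal N(\nu,\mathbf I)$ is independent of $J$. The loss is
$$\ell((j,y),\theta)=N\psi_j(\theta)-\langle y,\theta\rangle .$$
With $\Psi=\sum_j\psi_j$, the population minimizer solves $\nabla\Psi(\theta_\star)=\nu$, and $H_\star=\nabla^2\Psi(\theta_\star)$.

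**Lemma 10.** *Suppose $N\le3p/k$. If every $\nu$ in the family satisfies $c\mathbf I\preceq H_\star\preceq C\mathbf I$ and $\max_jN\|\nabla\psi_j(\theta_\star)\|\le C$, then the model is $(p,k,R)$-regular.*

*Proof.* The loss inherits (a) and the rank bound. Its gradient at $\theta_\star$ is $(N\nabla\psi_J(\theta_\star)-\nu)-(Y-\nu)$, the sum of a bounded centered vector and an independent standard Gaussian. Hence $\mathbf I\preceq G_\star\preceq C\mathbf I$, and Hoeffding's lemma gives (b) with $K_1\le C$. Finally, $0\preceq W+\mathbf I\preceq N\mathbf I$. This gives $\mathbb EW^2\preceq N\mathbf I$ and $W^j\preceq N^{j-2}W^2$, so (c) holds with $K_2=N$. ∎

Below, $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The letter $c_0$ denotes a sufficiently small absolute constant.

### C.2 Proof of Theorem 3

**Step 1. Choose a tensor.** There is a symmetric three-tensor $T$ on $\mathbb R^k$ with entries $\pm k^{-1/2}$ and operator norm at most $22$.

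To see this, choose the signs independently, subject to symmetry. Each sign occurs in at most six entries. For unit vectors $u,v,w$, Hoeffding's inequality therefore gives $\mathbb P(|T[u,v,w]|>11)\le2e^{-121k/12}$. The sphere has a $1/6$-net with at most $13^k$ points, and $\|T\|$ is at most twice the maximum over triples from this net. The claim follows from $2\cdot13^{3k}e^{-121k/12}<1$.

**Step 2. Build the model.** On $\mathbb R^k$, set
$$f(v)=\tfrac{c_0}6\chi(\|v\|^2)\,T[v,v,v],\qquad\Phi(v)=\tfrac12\|v\|^2+R^{-2}f(Rv).$$
By the product rule, we can choose $c_0$, independently of $k$, so that $\|D^2f\|\le1/2$ and $\|D^3f\|\le1/4$ everywhere.

Let $\psi$ be the convex conjugate of $\Phi$. It is smooth, and its Hessian $A=(\nabla^2\Phi)^{-1}\circ\nabla\psi$ lies between $\frac23\mathbf I$ and $2\mathbf I$. Differentiating this identity gives
$$|D^3\psi[u,u,v]|=|D^3\Phi[Au,Au,Av]|\le\tfrac R4\|Au\|^2\|Av\|\le R\|u\|_A^2\|v\|.$$

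Split $\theta$ into $m$ blocks $\theta_j\in\mathbb R^k$. Use the template with $N=m$ and $\psi_j(\theta)=\psi(\theta_j)$. The family consists of all $\nu$ with $\max_j\|\nu_j\|\le1/\max\{R,m\}$. Since $\nabla\psi(\theta_{\star,j})=\nu_j$, Lemma 10 applies.

Let $\mathbf T[\nu]$ be the block diagonal matrix with blocks $T[\nu_j,\cdot,\cdot]$, and let $E_j$ project onto block $j$. Throughout the family, $H_\star^{-1}=\mathbf I+c_0R\,\mathbf T[\nu]$. So the influence of $z=(j,y)$ is
$$Q_\nu(z)=\big(\mathbf I+c_0R\,\mathbf T[\nu]\big)(y-mE_j\nu).$$
We use this polynomial formula to define $Q_\nu$ for every $\nu\in\mathbb R^p$.

**Step 3. Compare two posterior draws.** Give $\nu$ the prior $\mathcal N(0,\mathbf I/n)$, and let $\mathcal D=(Z_1,\dots,Z_n,z)$. The posterior is Gaussian with covariance $\tau^2\mathbf I$, where $\tau^2=1/(2n+1)$. Draw $\nu'$ from the posterior, independently of $\nu$ given $\mathcal D$.

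Put $\bar\nu=(\nu+\nu')/2$ and $d=(\nu-\nu')/2$. Then $d\sim\mathcal N(0,\tau^2\mathbf I/2)$ is independent of $(\bar\nu,\mathcal D)$. By the symmetry of $T$,
$$U:=Q_\nu(z)-Q_{\nu'}(z)=2c_0R\,\mathbf T[d]\,v-2mE_jd,\qquad v=y-2mE_j\bar\nu .$$

Condition on the index $j$. The vector $v$ is centered Gaussian, has independent coordinates, and is independent of $d$. Each coordinate has standard deviation at least $1-2m/\sqrt n\ge1/2$. The cross term in $\mathbb E\|U\|^2$ vanishes because $\mathbb Ev=0$. The squared entries of $T$ sum to $k^2$, so
$$\mathbb E\|U\|^2\ge2\tau^2\Big(\tfrac14c_0^2R^2mk^2+m^2k\Big)\ge c\Delta^2,\qquad\Delta^2:=\frac pn\Big(R^2k+\frac pk\Big).$$
Since $\|U\|^2$ is a polynomial of degree four in a Gaussian vector, (T4) gives $\mathbb P(\|U\|\ge2c\Delta)\ge0.9$ for a smaller $c$.

**Step 4. Conclude.** The pairs $(\nu,\mathcal D)$ and $(\nu',\mathcal D)$ have the same law. By the triangle inequality, $\mathbb P(\|\hat I-Q_\nu(z)\|\ge c\Delta)\ge0.45$.

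By (T1), a union bound and the condition on $n$, the prior puts mass at most $0.1$ outside the family. Hence some $\nu$ in the family has $\mathbb P_\nu(\|\hat I-I(z)\|\ge c\Delta)\ge0.35$. Since $H_\star\succeq\frac23\mathbf I$, the theorem follows. ∎

### C.3 Proof of Proposition 4

Give the true parameter $\theta$ the prior $\mathcal N(0,\mathbf I/n)$. Condition on the covariate $x$ of $z=(x,y)$, and let $\mathcal D$ consist of the sample and $y$. Put $t=\langle x,\theta\rangle$.

**Step 1. Reduce to estimating $t$.** We have $I(z)=H_\star^{-1}x\,(y-\sigma(t))$. If $\|\theta\|\le1$, then (3) gives $\|H_\star^{-1}-4\mathbf I\|\le12\|\theta\|^2$. Also $|4\sigma(t)-2-t|\le Ct^2$. Hence the estimator $\hat t=4y-2-\langle x,\hat I\rangle/p$ satisfies
$$|\hat t-t|\le\|\hat I-I(z)\|/\sqrt p+C(\|\theta\|^2+t^2).\tag{8}$$
By Markov's inequality, $\|\theta\|^2+t^2\le20p/n\le1$ with probability at least $0.9$.

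**Step 2. Shift the parameter.** Let $u=x/(10\sqrt{np})$ and $h=\langle x,u\rangle=\sqrt{p/n}/10$. The Kullback–Leibler divergence between Bernoulli laws with logits $a,b$ is at most $(a-b)^2/8$. By the chain rule, the divergence between the laws of $(\theta,\mathcal D)$ and $(\theta-u,\mathcal D)$ is at most
$$\tfrac n2\|u\|^2+\tfrac n8\|u\|^2+\tfrac18h^2\le0.01 .$$
By Pinsker's inequality, the probabilities of $\{|\hat t-t|<h/2\}$ and $\{|\hat t-(t-h)|<h/2\}$ differ by at most $0.1$. These events are disjoint, so $\mathbb P(|\hat t-t|\ge h/2)\ge0.45$.

**Step 3. Conclude.** By (8), with probability at least $0.35$ we have both $\|\theta\|\le1$ and
$$\|\hat I-I(z)\|\ge\sqrt p\,(h/2-Cp/n)\ge cp/\sqrt n ,$$
where the last inequality uses $n\ge Cp$. Average over $x$ and the prior, and use $H_\star\succeq\mathbf I/16$. ∎

### C.4 Proof of Theorem 5

Set
$$L=k+\lceil2\log_2(4m)\rceil,\qquad b=\sqrt{\frac L{8n}},\qquad w=\frac{bk}{6L},\qquad\gamma=c_0\min\Big\{Rw^2,\frac1{R\sqrt m}\Big\}.$$
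Then $L\asymp k\kappa$ and $w^2\asymp k/(\kappa n)$. The condition on $n$ gives $Rw\le Rb\le1$, and hence $\gamma\le c_0w$.

**Step 1. Construct two priors.** Let $\mathcal A$ be a maximal $w$-separated subset of the ball of radius $b$ about the origin in $\mathbb R^k$. Comparing volumes,
$$|\mathcal A|\ge(b/w)^k=(6L/k)^k>\binom{L+k}k .$$
The right side is the dimension of the space of polynomials of degree at most $L$. So some nonzero signed measure on $\mathcal A$ annihilates all these polynomials. Its positive and negative parts have equal mass. Normalizing them gives probability measures $\pi_\pm$ with disjoint supports $\mathcal A_\pm$ and equal moments up to degree $L$.

Let $\varphi_\pm$ be the density of $\sqrt n\,a+\xi$, where $a\sim\pi_\pm$ and $\xi$ is an independent standard Gaussian with density $\varphi$. With $\pi=\pi_+-\pi_-$,
$$\int\frac{(\varphi_+-\varphi_-)^2}\varphi=\iint e^{n\langle a,a'\rangle}\,d\pi(a)\,d\pi(a')\le4\sum_{l>L}\frac{(L/8)^l}{l!}\le4\cdot2^{-L}.$$
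By Cauchy–Schwarz,
$$\operatorname{TV}(\varphi_+,\varphi_-)\le2^{-L/2}\le\frac1{4m}.\tag{9}$$

**Step 2. Build the model.** Fix a unit vector $\mathbf e\in\mathbb R^k$ and define
$$f(u)=-\gamma\sum_{s=\pm1}\ \sum_{a\in\mathcal A_s}s\,\langle\mathbf e,u-a\rangle\,\chi\big(16\|u-a\|^2/w^2\big).$$
The summands have disjoint supports. By scaling, $\|D^2f\|\le C\gamma/w\le Cc_0$ and $\|D^3f\|\le C\gamma/w^2\le Cc_0R$. Within distance $w/4$ of $\mathcal A_s$, we have $\nabla f=-s\gamma\mathbf e$ and $\nabla^2f=0$.

Write $\theta=(\theta_0,\theta_1,\dots,\theta_m)\in\mathbb R\times(\mathbb R^k)^m$ and $u_j^\pm=\theta_j\pm\theta_0\mathbf e/\sqrt m$. Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1+\frac12\sin(Rt)$. Use the template with the $N=2m+1$ functions
$$\psi_0=\phi(\theta_0),\qquad\psi_j=\tfrac14\|u_j^+\|^2+f(u_j^+),\qquad\psi_{m+j}=\tfrac14\|u_j^-\|^2\qquad(1\le j\le m).$$

Each has Hessian rank at most $k$. The function $\psi_0$ is convex and satisfies (a), since $|\phi'''|\le R/2\le R\phi''$. For small $c_0$, the Hessian of $\frac14\|u\|^2+f(u)$ is at least $\frac14\mathbf I$, and its third derivative has norm at most $R/(4\sqrt2)$. The map $\theta\mapsto u_j^+$ has norm at most $\sqrt2$, so $\psi_j$ is convex and satisfies (a). The functions $\psi_{m+j}$ are convex quadratics. Summing,
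$$\Psi(\theta)=\tfrac12\|\theta\|^2+\phi(\theta_0)+\sum_{j=1}^mf(u_j^+).$$
The family consists of all $\nu=(0,a_1,\dots,a_m)$ such that $a_1,\dots,a_m\in\mathcal A_s$ for a common sign $s$.

**Step 3. Identify the minimizer.** Let $t_s$ solve $t_s+\phi'(t_s)=s\sqrt m\gamma$. Since $\frac12\le\phi''\le\frac32$, we have $\frac25\sqrt m\gamma\le st_s\le\frac23\sqrt m\gamma$.

Consider the point with $\theta_0=t_s$ and $\theta_j=a_j+s\gamma\mathbf e$. There $\|u_j^\pm-a_j\|\le2\gamma\le w/4$, so
$$\nabla_{\theta_j}\Psi=\theta_j-s\gamma\mathbf e=a_j,\qquad\partial_{\theta_0}\Psi=t_s+\phi'(t_s)-s\sqrt m\gamma=0 .$$
This point is therefore $\theta_\star$, and $H_\star=\operatorname{Diag}(2+\frac12\sin(Rt_s),1,\dots,1)$.

Since $N\le3R$, we have $N|\phi'(t_s)|\le3R\sqrt m\gamma\le3c_0\le\frac12$. For $j\ge1$, we have $N\|\nabla\psi_j(\theta_\star)\|\le CNb\le C$. By Lemma 10, the model is regular.

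**Step 4. Separate the influences.** Let $\mathbf e_0$ be the unit vector of the coordinate $\theta_0$, and take $z_0=(0,\mathbf e_0)$, that is, $j=0$ and $y=\mathbf e_0$. Then $\|\nabla^2\ell(z_0,\theta_\star)\|\le\frac32N\le CR$, and
$$I(z_0)=\alpha_s\mathbf e_0,\qquad\alpha_s=\frac{1-N\phi'(t_s)}{2+\frac12\sin(Rt_s)}\asymp1 .$$
The value $\alpha_s$ depends on $\nu$ only through $s$. Since $-1\le Rt_-<0<Rt_+\le1$, we have $\alpha_-\ge\frac12$ and $\alpha_+\le\frac12-cRt_+$. Thus
$$\alpha_--\alpha_+\ge cR\sqrt m\gamma\ge c\min\Big\{1,\frac{R^2\sqrt{pk}}{\kappa n}\Big\}.\tag{10}$$

**Step 5. Conclude.** Given $s$, draw $a_1,\dots,a_m$ independently from $\pi_s$. The sample mean $\bar Y$ is sufficient for $\nu$. The blocks $\sqrt n\,\bar Y_j$, $j\ge1$, are independent with density $\varphi_s$. The remaining coordinate is independent of them, and its law does not depend on $s$. By (9), the two laws of the sample are within total variation distance $1/4$.

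Every test of $s$ therefore errs with probability at least $3/8$ under one of the signs. Apply this to the test that picks the $\alpha_s\mathbf e_0$ nearest to $\hat I$. For some $\nu$ in the family, $\|\hat I-I(z_0)\|\ge(\alpha_--\alpha_+)/2$ with probability at least $3/8$. Together with (10) and $H_\star\succeq\mathbf I$, this proves the theorem. ∎

## D Technical Tools

**(T1)** (Hsu et al., 2012.) If $\xi$ has proxy $\Sigma$, then for $t\ge0$,
$$\mathbb P\big(\|\xi\|^2>3(\operatorname{Tr}\Sigma+\|\Sigma\|t)\big)\le e^{-t}.$$
The cited theorem has the smaller threshold $\operatorname{Tr}\Sigma+2\sqrt{t\operatorname{Tr}(\Sigma^2)}+2\|\Sigma\|t$.

**(T2)** (Tropp, 2012, Theorems 6.1 and 6.2.) If $W_1,\dots,W_n$ are independent copies of the matrix in (c), then for $t>0$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iW_i\Big\|\ge t\Big)\le2p\exp\Big(-\frac{nt^2}{2(\sigma_H^2+K_2t)}\Big).$$
The upper tail uses the moment condition. The lower tail uses $-W\preceq\mathbf I$ and $K_2\ge1$.

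**(T3)** (Pinelis and Sakhanenko, 1986.) Let $\xi_1,\dots,\xi_m$ be i.i.d. centered vectors in a Hilbert space, with $\mathbb E\|\xi_1\|^j\le\frac12j!\,s^2b^{j-2}$ for all $j\ge2$. With probability at least $1-\delta$,
$$\Big\|\frac1m\sum_i\xi_i\Big\|\le2\Big(\frac bm+\frac s{\sqrt m}\Big)\log\frac2\delta .$$

**(T4)** (Carbery and Wright, 2001, Theorem 8.) If $X$ is a polynomial of degree at most four in a Gaussian vector and $\mathbb E|X|>0$, then $\mathbb P(|X|\le\epsilon\,\mathbb E|X|)\le C\epsilon^{1/4}$ for all $\epsilon>0$.
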